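\documentclass[10pt,conference]{IEEEtran}
\usepackage{cite,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\begin{document}
\title{$D$-ary Bounded-Length Huffman Coding in Near-Linear Time for
Penalties with Log-Convex Increments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Baer's extension of the Package-Merge algorithm finds a $D$-ary prefix
code that minimizes the expectation of a convex penalty on codeword
length, with all lengths confined to $[l_{\min},l_{\max}]$. For $n$
sorted weights it takes $O(nL)$ time, where $L=l_{\max}-l_{\min}$, and
so is quadratic in the worst case. Near-linear time was recently
reached for the linear penalty. This paper reaches it for every
strictly increasing convex penalty whose increments are log-convex, a
class that contains the growing exponentials and their positive
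combinations with expected length. The algorithm is exact and
deterministic, and it uses $O(n\log n\log L)$ arithmetic operations and
$O(n)$ space. An arbitrary strictly increasing convex penalty costs an
additional $O(n\Delta)$, where $\Delta<L$ measures the departure from
log-convexity; for the quadratic penalty this term cancels the gain.
For a linear or exponential penalty, $O(n\log n)$ operations give an
optimal code together with the optimal cost for every feasible value of
$l_{\max}$. For binary codes and the linear penalty, we show that
algebraic computation trees need $\Omega(n\log n)$ operations to list
these costs.
\end{abstract}

\section{Introduction}
\label{intro}

Consider a source whose $n$ symbols have weights
$p_1\ge\cdots\ge p_n>0$, supplied in that order. A prefix code over $D$
letters with codeword lengths $l_1,\ldots,l_n$ exists exactly when the
Kraft sum $\kappa=\sum_iD^{-l_i}$ is at most~$1$. Decoders are simpler
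when the lengths lie in a fixed range, and a long codeword may do harm
out of proportion to its length. Baer~\cite{Baer07} combined these
concerns in the \emph{bounded-length} problem:
$$
\begin{array}{ll}
\mbox{Minimize} & \sum_i p_i\,\varphi(l_i-l_{\min})\\
\mbox{subject to} & \kappa\le 1,\quad
l_i\in\{l_{\min},\ldots,l_{\max}\}.
\end{array}
$$
Here and below, a \emph{penalty} $\varphi$ is convex and strictly
increasing. With $L=l_{\max}-l_{\min}$, the main result of
\cite{Baer07} is an $O(nL)$-time, $O(n)$-space algorithm. An optimal
code can have lengths of order $n/D$, so for fixed $D$ this time is
quadratic in the worst case.

Our bounds depend on the increments of the penalty and their ratios,
$$
a_l=\varphi(l)-\varphi(l-1),\qquad r_l=a_{l+1}/a_l .
$$
Convexity gives $r_l\ge1$. Let $\Delta$ be the largest value of $j-l$
with $1\le l<j<L$ and $r_l>r_j$, or $0$ if there is no such pair. Thus
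$\Delta=0$ means that the ratios are nondecreasing, that is, that the
increments are \emph{log-convex}.

The ratios are constant for expected length. They are also constant for
the exponential penalties $D^{t\delta}$, $t>0$, which arise from
R\'enyi entropy~\cite{Camp} and buffer overflow~\cite{Humb}. Sums of
log-convex sequences are log-convex, so $\Delta=0$ for every positive
combination of such penalties; criteria of this kind are studied, with
real-valued lengths, in~\cite{CCR}. Another example is a soft limit
$l_0$ beyond which each further letter costs a fixed multiple of the
last: $a_l=\rho^{\max(0,\,l-l_0)}$ with $\rho>1$.

We count an arithmetic operation on reals, a comparison, or an
evaluation of $\varphi$ as one unit of time, and a stored number as one
unit of space. Logarithms in bounds are taken to be at least~$1$. Our
main result (Theorem~\ref{main}) is a deterministic algorithm that
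solves the bounded-length problem for every penalty in $O(n)$ space and
in time
\begin{equation}
O\Bigl(n+\frac nD\min\{L,\ \Delta+\log n\log L\}\Bigr).
\label{bound}
\end{equation}
This is never worse than $O(nL)$. For log-convex increments it is
$O(n\log^2n)$, whatever the weights and the length bounds. Apart from
the factor $1/D$, nothing is gained when $L=O(\log n)$ or when $\Delta$
is of order $L$, as it is for the quadratic penalty.

Section~\ref{prelim} reviews earlier work and shows how to carry out a
long run of identical Package-Merge steps at once.
Section~\ref{algorithm} reduces a penalty with varying ratios to such
runs. It also treats constant ratios, for which the optimal costs for
all values of $l_{\max}$ can be listed in $O(n\log n)$ time.
Section~\ref{fringe} applies the results to codes of limited fringe.

\section{Preliminaries}
\label{prelim}

The closest earlier results, for sorted weights, are these.
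\begin{enumerate}
\item Without length bounds, Huffman's algorithm~\cite{Huff} and its
exponential variant~\cite{HKT,Humb} can be run in linear time.
\item For binary codes with a length limit and the linear penalty, the
$O(nL)$ Package-Merge algorithm of Larmore and Hirschberg~\cite{LaHi}
was improved for large $L$ in \cite{AST,Schi}. Chi and
Lian~\cite{ChLi} recently obtained $O(n\log L)$. We do not improve
their bound for a single limit.
\item For nonlinear penalties with length bounds, we know of no
published bound whose dependence on $L$ is better than the $O(nL)$ of
\cite{Baer06,Baer07}, even for an exponential penalty.
\end{enumerate}
The faster algorithms in item 2 replace the length limit by a single
charge per level, using the fact that a subtree can be moved to another
depth without changing the cost of its levels. A nonlinear penalty does
not have this property.

\textit{The key idea:} After logarithmically many Package-Merge steps
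with the same ratio, each boundary between packages can be crossed only
once more, so the remaining steps can be simulated together. If the
ratios are nondecreasing, holding them constant over blocks of $K$
levels displaces the optimal code by at most $K$ levels. We can
therefore halve $K$ repeatedly, each time working only near the code
found before.

Several ingredients have precedents. The description of a code by
counts of internal nodes is that of \cite{LaPr,GoZh}, and it accounts
for the factor $1/D$ in (\ref{bound}). A stability property of
positions in Huffman's list, akin to Lemma~\ref{contract}, is used
in~\cite{SeSe}. Our use of dynamic trees is modeled on parametric
shortest paths in planar graphs, where each edge pivots a bounded
number of times~\cite{Eric}. Lemma~\ref{shift} is a relative of the
interlacing of optimal paths used in~\cite{ChLi}, and halving a scale
under a proximity bound is the scheme of~\cite{HoSh}.

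\medskip\noindent\textbf{Normalization.}
We assume $\max(D,D^{l_{\min}})<n\le D^{l_{\max}}$, since other
instances are trivial or infeasible. If all lengths of a code are at
most $\ell$, then $D^\ell(1-\kappa)$ is a nonnegative integer congruent
to $1-n$ modulo $D-1$. Taking $\ell=l_{\max}$, every feasible code has
room for $(1-n)\bmod(D-1)$ dummy symbols of weight zero. We add these,
at most $D-2$ of them, and let $n$ include them.

Now take an optimal length vector of least total length, and let
$\ell>l_{\min}$ be its largest entry. If $\kappa<1$, then
$D^\ell(1-\kappa)\ge D-1$, and a longest codeword can be shortened.
Hence $\kappa=1$. The code tree is then full and has
$$
N=\frac{n-D^{l_{\min}}}{D-1}=O(n/D)
$$
internal nodes at depth $l_{\min}$ or more. No length exceeds
$l_{\min}+N$, so we may assume $L\le N$. Reducing $L$ does not increase
$\Delta$. We set $r_0=\min_{1\le l<L}r_l$, or $r_0=r_1$ if $L=1$, and
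$a_0=a_1/r_0$.

Let $w_1\le\cdots\le w_n$ be the weights in increasing order, and note
that $w_{D-1}>0$. Write $S(k)=w_1+\cdots+w_k$. Put $w_i=0$ for
$i\le0$, and for $i>n$ put
$$
w_i=M=1+S(n)\bigl(\varphi(L)-\varphi(0)\bigr)/a_1 .
$$
After $O(n)$ preprocessing, any $S(k)$ takes constant time.

\medskip\noindent\textbf{Lists.}
A \emph{list} is a nondecreasing function
$g:\{1,2,\ldots\}\to[0,\infty]$. We write $G(u)=g(1)+\cdots+g(u)$ and
compare lists entry by entry. Merge $g$ with the \emph{items}
$w_1,w_2,\ldots$ and add up the result in consecutive groups of $D$.
These sums, the \emph{packages}, form a list $\Phi g$ with finite
entries. The first $m$ packages have total weight
\begin{equation}
P_g(m)=\min_{0\le u\le Dm}\{S(Dm-u)+G(u)\}.
\label{dp}
\end{equation}
Let $T_g(m)$ be the largest minimizer, and define
$$
b(u,m)=w_{Dm+1-u},
$$
which is nonincreasing in $u$ and nondecreasing in $m$. Passing from
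$u-1$ to $u$ changes the expression in (\ref{dp}) by $g(u)-b(u,m)$, a
nondecreasing function of $u$. Therefore
\begin{equation}
T_g(m)=\#\{1\le u\le Dm:\ g(u)\le b(u,m)\}
\label{count}
\end{equation}
and $P_g(m)=\sum_{u\ge1}\min\{g(u),b(u,m)\}$. Taking differences, with
$J(u,m)=(b(u,m-1),\,b(u,m)]$ and $|\cdot|$ denoting length,
\begin{equation}
(\Phi g)(m)=\sum_{u\ge1}\bigl|(0,g(u)]\cap J(u,m)\bigr| .
\label{overlap}
\end{equation}
Thus $\Phi$ preserves order, while $T_g(m)$ is nondecreasing in $m$ and
nonincreasing in $g$. We also use (\ref{overlap}) to define $\Phi$ on
nonnegative functions that are not sorted; it still preserves order.

\begin{definition}
A \emph{ratio sequence} is any sequence $r_0,\ldots,r_{L-1}\ge1$. Its
lists are $g_L\equiv\infty$ and $g_l=r_l\,\Phi g_{l+1}$ for $0\le l<L$.
Its \emph{trajectory} is given by $m_0=N$ and $m_l=T_{g_l}(m_{l-1})$
for $1\le l\le L$. Note that $m_L=0$. We put $m_l=0$ for $l>L$.
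\end{definition}

The first lemma is the reduction of \cite{Baer07} in this notation.

\begin{lemma}
\label{reduce}
Let $(m_l)$ be the trajectory for the ratios of $\varphi$, and let
$k_l=Dm_{l-1}-m_l$. Giving $w_i$ the length $l_{\min}+\delta_i$, where
$\delta_i=\#\{l:k_l\ge i\}$, yields an optimal code. Its cost is
$\varphi(0)S(n)+a_0G_0(N)$.
\end{lemma}

\begin{IEEEproof}
We omit the constant $\varphi(0)S(n)$ from all costs. Consider integer
sequences with $z_0=N$, $z_L=0$ and $0\le z_l\le Dz_{l-1}$, of value
$\sum_la_lS(Dz_{l-1}-z_l)$. By (\ref{dp}) and downward induction, the
least value of the terms beyond the $l$th, given $z_l=m$, is
$a_lG_l(m)$. So the trajectory has the least value, namely
$V=a_0G_0(N)$.

Take an optimal code with $\kappa=1$ in which the length of $w_i$ is
nonincreasing in $i$, and let $k^*_l$ count its lengths of at least
$l_{\min}+l$. The identity
\begin{equation}
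D^{-\delta}=1-(D-1)\sum_{l=1}^{\delta}D^{-l}
\label{geom}
\end{equation}
turns $\kappa=1$ into $\sum_lk^*_lD^{-l}=N$. Hence the integers
$z_l=Dz_{l-1}-k^*_l=\sum_{j>l}k^*_jD^{l-j}$ form an admissible
sequence, whose value is the cost of the code. It follows that $V$ is
at most the optimal cost. That cost is less than $a_1M$, so $k_l\le n$
for all $l$.

For the code in the statement, $a_l$ is nondecreasing and $D^{-l}$ is
decreasing, so
$$
\sum_{l\le\delta_i}a_l\le\sum_{l:\,k_l\ge i}a_l,\qquad
\sum_{l\le\delta_i}D^{-l}\ge\sum_{l:\,k_l\ge i}D^{-l}.
$$
The first inequality bounds its cost by $V$. The sum $\sum_lk_lD^{-l}$
telescopes to $N$, so the second inequality and (\ref{geom}) give
$\sum_iD^{-\delta_i}\le n-(D-1)N=D^{l_{\min}}$. This is the Kraft
inequality.
\end{IEEEproof}

The $\delta_i$ can be found from the trajectory in $O(n)$ time by
counting. To find the trajectory, we will compute only a small part of
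each list.

\begin{definition}
To \emph{clip} a list to the \emph{window} $(\alpha,\beta]$ is to
replace its entries by $0$ for $u\le\alpha$ and by $\infty$ for
$u>\beta$. A \emph{window system} consists of integers
$\alpha_l\le\beta_l$, both nonincreasing in $l$, with
$\alpha_L=\beta_L=0$. Its clipped lists are $\hat g_L\equiv\infty$ and,
for $l<L$, the list $\hat g_l$ obtained by clipping
$r_l\Phi\hat g_{l+1}$ to $(\alpha_l,\beta_l]$. We allow
$\beta_l=\infty$ for $l<L$, so the unclipped lists are a special case.
\end{definition}

\begin{lemma}
\label{window}
For any ratio sequence and window system:
\begin{itemize}
\item[(a)] $\hat g_l(u)>b(u,u)$ for $u>\alpha_l$. In particular, every
trajectory strictly decreases until it reaches $0$.
\item[(b)] If $\alpha_l\le m_l\le\beta_l$ for all $l$, then
$T_{\hat g_l}(m_{l-1})=m_l$ for $1\le l\le L$.
\item[(c)] If the ratios are nondecreasing, then
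$\hat g_l\le\hat g_{l+1}$.
\end{itemize}
\end{lemma}

\begin{IEEEproof}
Each part is a downward induction that starts from
$\hat g_L\equiv\infty$.

(a) Let $u>\alpha_l\ge\alpha_{l+1}$. By induction and (\ref{count}),
$T_{\hat g_{l+1}}(u)<u$. So the first $Du$ entries of the merged list
include at least $(D-1)u+1$ items. The two largest of these $Du$
entries lie in package $u$. They are at least $w_{(D-1)u+1}=b(u,u)$ and
$w_{(D-1)u}>0$, respectively. Since $r_l\ge1$, the inequality follows.
For the unclipped lists it gives $T_{g_l}(m)<m$ whenever $m\ge1$.

(b) We show that $\hat G_l\ge G_l-c_l$ for some constant $c_l$, with
equality at $m_l$. Suppose this holds for $l+1$, and abbreviate
$P=P_{g_{l+1}}$ and $\hat P=P_{\hat g_{l+1}}$. Comparing the two
minimizations (\ref{dp}) shows that $\hat P\ge P-c_{l+1}$ with equality
at $m_l$, and that the largest minimizer there is still $m_{l+1}$. For
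$m\le\beta_l$,
$$
\hat G_l(m)=r_l\bigl(\hat P(\max\{m,\alpha_l\})-\hat P(\alpha_l)\bigr),
$$
and $\hat G_l(m)=\infty$ otherwise. As $\hat P$ is nondecreasing and
$G_l=r_lP$, we may take $c_l=r_l(c_{l+1}+\hat P(\alpha_l))$.

(c) We have $r_l\Phi\hat g_{l+1}\le r_{l+1}\Phi\hat g_{l+2}$ by
induction, and raising either end of a window can only lower a clipped
list.
\end{IEEEproof}

Fix a ratio $r$ and a finite window $W=(\alpha,\beta]$, and let
$\Psi g$ be $r\Phi g$ clipped to $W$. This map reduces a discrepancy in
position by a factor of $D$, up to rounding.

\begin{lemma}
\label{contract}
If lists $g,g'$ satisfy $g(u)\le g'(u+e)$ for all $u$, where $e\ge0$ is
an integer, then $(\Psi g)(m)\le(\Psi g')(m+\lceil e/D\rceil)$ for all
$m$.
\end{lemma}

\begin{IEEEproof}
Suppose that the first $j+e$ entries of the merged list for $g'$
include exactly $i$ items. Neither these items nor the first
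$\max(j-i,0)$ entries of $g$ exceed entry $j+e$ of that merged list. So
entry $j$ of the merged list for $g$ does not exceed it either. Round
$e$ up to a multiple of $D$ and sum over a package to get the claim for
$\Phi$. Clipping preserves it: the left side is $0$ if $m\le\alpha$,
and otherwise either the right side is $\infty$ or neither side is
clipped.
\end{IEEEproof}

Call a sequence $f_0\ge f_1\ge\cdots\ge f_H$ of lists, $H\ge1$,
\emph{settled} if the lists are clipped to $W$ and finite on $W$,
$f_{t+1}=\Psi f_t$, and
\begin{align}
f_H(u)&>b(u,u) &&\text{for } u\in W, \label{above}\\
f_0(u)&\le f_H(u+1) &&\text{for all } u. \label{lace}
\end{align}
By (\ref{overlap}), lowering entry $u$ by $\varepsilon$ within $J(u,m)$
lowers entry $m$ of the next list by $r\varepsilon$. The following
procedure passes from $f_0$ to $f_H$ by following each initial decrease
through all $H$ steps at once.

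\medskip\noindent\textbf{Algorithm variables} (for $u\in W$)

\smallskip\noindent
\begin{tabular}{@{}lp{0.68\columnwidth}@{}}
Value $x(u)$ & initially $f_0(u)$\\
Supply $q(u)$ & initially $f_0(u)-f_1(u)$\\
Parent $\pi(u)$ & the least $m$ with $1\le m\le\beta$ and
$x(u)\le b(u,m)$; if there is none, $\pi(u)=\beta+1$ and $u$ is a
\emph{root}\\
Slack $\sigma(u)$ & $x(u)-b(u,\pi(u)-1)$
\end{tabular}

\smallskip\noindent
We also keep a crossing time $\tau(m)$ for $\alpha\le m\le\beta$,
initially $\infty$.

\medskip\noindent\textbf{Push Procedure}

For $u=\beta,\beta-1,\ldots,\alpha+1$, repeat the following
\emph{push} while $q(u)>0$.

\textit{Step 1.} Follow parents from $v_0=u$ to obtain a path
$v_0,\ldots,v_j$, stopping at a root or at $j=H-1$, whichever comes
first. Call $i$ the \emph{index} of $v_i$ in this push.

\textit{Step 2.} Let
$\varepsilon=\min\{q(u),\ \min_i\sigma(v_i)/r^i\}$. Subtract
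$\varepsilon$ from $q(u)$ and $\varepsilon r^i$ from each $x(v_i)$.

\textit{Step 3.} For each $v_i$ whose slack has become zero, update its
parent and slack. Set $\tau(m)=i+1$ for every $m$ that is at least the
new parent and less than the old one.

\begin{theorem}
\label{push}
For a settled sequence, the procedure ends with $x=f_H$ on $W$. For
$\alpha\le m\le\beta$ and $0\le t\le H$,
\begin{equation}
T_{f_t}(m)=
\begin{cases}
T_{f_0}(m), & t<\tau(m),\\
T_{f_0}(m)+1, & t\ge\tau(m).
\end{cases}
\label{record}
\end{equation}
With $s=\beta-\alpha+1$, the procedure can be implemented in
$O(s\log s)$ time and $O(s)$ space.
\end{theorem}

\begin{IEEEproof}
We show by induction on the pushes that $x\ge f_H$. Suppose this has
held so far. By (\ref{above}), $\pi(u)>u$ for all $u\in W$, and all
slacks are positive. The next push therefore has a strictly increasing
path and $\varepsilon>0$. The next two paragraphs cover all pushes up
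to and including this one.

\textit{Order of arrival.} The parent of a given vertex never
increases. If $u'<u$, then (\ref{lace}) shows that $x(u')$ at the start
of any push is at most $x(u)$ at the start of any push. Since
$b(u',m)\ge b(u,m)$, the same is true of their parents. Let $(v_i)$ be
the path of one push and $(v'_i)$ that of a later push. We have
$v'_0\le v_0$, and hence $v'_i\le v_i$ whenever both exist. If
$v'_{i'}=v_i$ with $i'<i$, then $v'_{i'}\le v_{i'}<v_i$, a
contradiction. So the indices with which a fixed vertex is visited
never decrease.

\textit{The invariant.} For $0\le t\le H$, let $y_t(v)$ be $f_0(v)$
less everything subtracted from $x(v)$ with index below $t$. Then
$y_0=f_0$, and on $W$ we have $y_1=f_1+q$ and $y_H=x$. By the order of
arrival, the subtractions at $v$ with index $t$ sweep out exactly the
interval $(y_{t+1}(v),y_t(v)]$. Let $t\le H-2$. If $v$ is a root, such
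a subtraction sweeps values above $b(v,\beta)$. Otherwise it sweeps
part of $J(v,\pi(v))$, and $r$ times as much is subtracted at $\pi(v)$
with index $t+1$. Hence, for $m\in W$,
\begin{align*}
&y_{t+1}(m)-y_{t+2}(m)\\
&\qquad=r\sum_{v\in W}\bigl|(y_{t+1}(v),y_t(v)]\cap J(v,m)\bigr|\\
&\qquad=(\Psi y_t)(m)-(\Psi y_{t+1})(m).
\end{align*}
Since $y_1=\Psi y_0+q$, it follows that $y_{t+1}=\Psi y_t+q$ on $W$ for
all $t<H$. As $q\ge0$ and $\Psi$ preserves order, $y_t\ge f_t$ for all
$t$. In particular $x\ge f_H$, which completes the induction. Once
$q\equiv0$, the same identity gives $y_t=f_t$ for all $t$.

\textit{Crossings.} When Step 3 sets $\tau(m)$ on account of a vertex
$v$, the value $x(v)$ has just fallen to $b(v,m)$. So $m\in W$ and
\begin{equation}
f_H(v)\le b(v,m)<f_0(v).
\label{cross}
\end{equation}
For each $m$, at most one $v$ satisfies (\ref{cross}). Indeed, two such
vertices $v<v'$ would give
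$$
f_0(v)\le f_H(v')\le b(v',m)\le b(v,m)<f_0(v).
$$
The parents therefore decrease by at most $s$ in total. Every push
exhausts a supply or lowers a parent, so the procedure stops after at
most $2s$ pushes, with $x=f_H$. By then every pair satisfying
(\ref{cross}) with $m\le\beta$ has been met in Step 3. If it was met
with index $i$, then $f_{i+1}(v)\le b(v,m)<f_i(v)$. Together with
(\ref{count}), this proves (\ref{record}).

\textit{Implementation.} Keep the parent forest in the dynamic trees of
Sleator and Tarjan~\cite[Sec.~6]{SlTa}. These support linking, cutting,
and exposing the path from a vertex to its root as a single splay tree,
each in $O(\log s)$ amortized time. For a splay subtree representing a
path segment $u_0,\ldots,u_{k-1}$, store $k$ and
$\min_i\sigma(u_i)/r^i$. Given a table of $r^0,\ldots,r^s$, these
fields combine in constant time. Subtracting $\varepsilon r^i$ from
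every $\sigma(u_i)$ lowers the stored minimum by $\varepsilon$. It can
be kept as a pending update, which is passed to a subsegment starting
at $u_i$ as $\varepsilon r^i$.

Steps 1 and 2 thus take $O(\log s)$ amortized time. In Step 3, each
zero slack and its index are found by descending along minima, and the
slack is reset. The affected vertices are relinked after all have been
found. This costs $O(\log s)$ amortized time per vertex, and stepping
down to the new parents costs $O(s)$ in total. Values are recovered as
$x(u)=\sigma(u)+b(u,\pi(u)-1)$.
\end{IEEEproof}

\section{A Faster General Algorithm}
\label{algorithm}

\begin{theorem}
\label{main}
For sorted weights and any strictly increasing convex penalty, an
optimal $D$-ary bounded-length code can be found deterministically in
$O(n)$ space and in time
$$
O\Bigl(n+\frac nD\min\{L,\ \Delta+\log n\log L\}\Bigr).
$$
If the increments are log-convex, the time is
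$O(n+(n/D)\log n\log L)$.
\end{theorem}

The proof uses three lemmas. The first handles one block of levels. A
clipped list is stored by its entries in the window.

\begin{lemma}
\label{block}
Suppose that a system of finite windows contains the trajectory, as in
Lemma~\ref{window}(b), and that levels $l,\ldots,l+h-1$ share the
window $(\alpha,\beta]$. Let $s=\beta-\alpha_{l+h}+1$. Given
$\hat g_{l+h}$, in $O(sh)$ time and $O(s)$ space one can compute
$\hat g_l$, along with a record from which $m_{l+h}$ is obtained from
$m_l$ in $O(h)$ time. If the ratio sequence is nondecreasing and
$r_l=\cdots=r_{l+h-1}$, the time $O(sh)$ improves to
$O(s\min\{h,\log s\})$.
\end{lemma}

\begin{IEEEproof}
Let $g$ be one of $\hat g_{l+1},\ldots,\hat g_{l+h}$, with window
$(\alpha',\beta']$. By (\ref{count}), $T_g$ is a nondecreasing map from
$[\alpha,\beta]$ to $[\alpha',\beta']$. One scan therefore computes
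$T_g$, $P_g$ and the next clipped list in $O(s)$ time. Performing $h$
such \emph{explicit} steps, and keeping only the composition of the
maps $T_g$, proves the first claim.

For the second, let $h_0=1+\lceil\log_2s\rceil$ and suppose that
$H=h-h_0$ is positive. Perform $h_0$ explicit steps, and set
$f_t=\hat g_{l+H-t}$ for $0\le t\le H$. We check that this sequence is
settled. It is nonincreasing and satisfies (\ref{above}) by
Lemma~\ref{window}(c) and (a). The lists $\hat g_{l+h-1}$ and
$\hat g_{l+h_0-1}$ are both clipped to $(\alpha,\beta]$, so
$\hat g_{l+h-1}(u)\le\hat g_{l+h_0-1}(u+s)$ for all $u$. Applying
Lemma~\ref{contract} $h_0-1$ times reduces the offset from $s$ to $1$,
which gives (\ref{lace}).

One more scan yields $f_1$ and $T_{f_0}$. Theorem~\ref{push} then
yields $f_H=\hat g_l$ and $\tau$. The record consists of $T_{f_0}$,
$\tau$, and the composed map of the $h_0$ explicit steps. From $m_l$,
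equation (\ref{record}) gives $m_{l+1},\ldots,m_{l+H}$ in turn, and the
composed map gives $m_{l+h}$.
\end{IEEEproof}

The second lemma bounds the effect of changing the ratios. The bound
does not depend on the numerical size of the change.

\begin{lemma}
\label{shift}
Let ratio sequences $r'$ and $r$ have trajectories $m'$ and $m$.
Suppose that $r'_l\le r_l$ for all $l$, and that $r_l\le r'_{l+K}$
whenever $l+K<L$. Then $m'_{l+K}\le m_l\le m'_l$ for all $l\ge0$.
\end{lemma}

\begin{IEEEproof}
Downward induction gives $g'_l\le g_l$ for all $l$. Starting from
$g_{L-K}\le g'_L\equiv\infty$, it also gives $g_l\le g'_{l+K}$ for
$0\le l\le L-K$. We have $m'_K\le N=m_0=m'_0$ by
Lemma~\ref{window}(a). Since $T_g(m)$ is nonincreasing in $g$ and
nondecreasing in $m$, both inequalities pass from $l-1$ to $l$. For
$l+K>L$ the lower bound is $0$.
\end{IEEEproof}

The third lemma turns such an estimate into a finer one.

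\begin{lemma}
\label{refine}
Let $m$ be the trajectory of a ratio sequence $r$. Let $m'$ be a
nonincreasing integer sequence with $m'_0=N$ and $m'_l=0$ for $l\ge L$,
such that
\begin{equation}
m'_{l+2K}\le m_l\le m'_l\qquad(l\ge0).
\label{guide}
\end{equation}
Given $m'$ at the multiples of $2K$, one can compute $m$ at the
multiples of $K$ in $O(NK)$ time and $O(N)$ space. If $r$ is
nondecreasing and is constant on each interval $[iK,(i+1)K)$, the time
is $O(N\min\{K,\log N\})$.
\end{lemma}

\begin{IEEEproof}
For $l<L$ with $2Kj\le l<2K(j+1)$, put
$$
\alpha_l=m'_{2K(j+2)},\qquad \beta_l=m'_{2Kj}.
$$
With $\alpha_L=\beta_L=0$ this is a window system, and by (\ref{guide})
it contains the trajectory. Cut the levels $0,\ldots,L-1$ into blocks
at the multiples of $K$. At most two blocks belong to each $j$. Each
has a single window, and its parameter in Lemma~\ref{block} satisfies
$$
s\le m'_{2Kj}-m'_{2K(j+3)}+1 .
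$$
These parameters sum to at most $6N+L\le7N$. Apply Lemma~\ref{block} to
the blocks from last to first, keeping all the records. Then read the
records from first to last, starting from $m_0=N$, in $O(L)$ time.
\end{IEEEproof}

If $K$ is a power of two, we may continue with $K/2,K/4,\ldots,1$,
taking $m'=m$ each time. For any ratio sequence, the data of
Lemma~\ref{refine} therefore give the whole trajectory in $O(NK)$ time
and $O(N)$ space. We call this \emph{finishing from scale $K$}. It is a
form of the halving by which \cite{LaHi,Baer07} achieve linear space.

\begin{IEEEproof}[Proof of Theorem~\ref{main}]
Let $\bar r_l=\min_{l\le j<L}r_j$. This sequence is nondecreasing, and
it equals $r$ if $\Delta=0$. For $K$ a power of two, let $m^{(K)}$ be
the trajectory of
$$
r^{(K)}_l=\bar r_{K\lfloor l/K\rfloor}.
$$
We have $r^{(2K)}_l\le r^{(K)}_l\le r^{(2K)}_{l+K}$ wherever the terms
are defined. By Lemma~\ref{shift}, condition (\ref{guide}) holds for
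$m=m^{(K)}$ and $m'=m^{(2K)}$.

Start with the least power of two $K$ such that $2K\ge L$. The values
of $m^{(2K)}$ at the multiples of $2K$ are then $N,0,0,\ldots$. Apply
the faster case of Lemma~\ref{refine} for $K,K/2,\ldots,1$. This gives
$m^{(1)}$, the trajectory of $\bar r$, in time
$$
O\Bigl(N\sum_K\min\{K,\log N\}\Bigr)=O(N\min\{L,\log N\log L\}).
$$

The value of $\Delta$ can be found in $O(L\log L)$ time, by a binary
search in $\bar r$ for each $r_l$. If $\Delta=0$, then $m^{(1)}$ is the
trajectory we want. Otherwise, the definition of $\Delta$ gives
$\bar r_l\le r_l\le\bar r_{l+\Delta+1}$ wherever the terms are defined.
Let $K$ be the least power of two with $2K\ge\Delta+1$. By
Lemma~\ref{shift}, the trajectory of $r$ satisfies (\ref{guide}) with
$m'=m^{(1)}$. Finishing from scale $K$ takes $O(N\Delta)$ time, and
$\Delta<L$.

Lemma~\ref{reduce} converts the trajectory into an optimal code. Each
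application of Lemma~\ref{refine} reuses the same $O(N)$ space.
\end{IEEEproof}

When the ratios are constant, a single block suffices, and it solves
the problem for all limits at once.

\begin{theorem}
\label{all}
Let the weights be sorted and the penalty linear or exponential. In
$O(n+(n/D)\min\{L,\log n\})$ time and $O(n)$ space, one can find an
optimal code and also the optimal cost for each feasible upper limit
$l_{\min}+t$ with $t\le L$. For $D=2$, $l_{\min}=0$, $L=n-1$ and
$\varphi(\delta)=\delta$, any algebraic computation tree that lists
these costs has depth $\Omega(n\log n)$.
\end{theorem}

\begin{IEEEproof}
Apply Lemma~\ref{block} to all $L$ levels with the window $(0,N]$. If
every step is explicit, Theorem~\ref{main} finds the code within the
stated time. Otherwise the record gives $m_0,\ldots,m_H$, where
$L-H=h_0=O(\log N)$. Put $m'_l=m_{\min(l,H)}$ for $l<L$ and $m'_l=0$
for $l\ge L$. Then (\ref{guide}) holds whenever $2K\ge h_0$, so we can
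finish in $O(N\log N)$ time.

Since the ratio $r$ is constant, the lists for the limit $l_{\min}+t$
are $g_{L-t},\ldots,g_L$, and the same $M$ is large enough for this
limit. By Lemma~\ref{window}(a) and (\ref{overlap}), entries beyond $N$
have no effect on the first $N$ packages. So clipping leaves the first
$N$ entries of every list unchanged. By Lemma~\ref{reduce}, we need
only the sum of these entries at each level. The sums are available
directly during the explicit steps. For the other steps, the proof of
Theorem~\ref{push} shows that $\sum_{u\le N}(f_i(u)-f_{i+1}(u))$ equals
$r^i$ times the total $\varepsilon$ of the pushes with more than $i$
vertices. Tallying $\varepsilon$ by path length gives all these
differences in $O(N)$ further time.

For the lower bound, take $\xi_1,\ldots,\xi_k\in(0,1/k)$ and let
$n=2k+2$, so that $N=2k+1$. Put $\gamma_{2i}=\xi_i$, and $\gamma_m=1$
for odd $m$. Define
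$$
w_1=w_2=1,\qquad w_{m+2}=S(m)+\gamma_m\quad(1\le m\le2k).
$$
These weights are sorted and take $O(k)$ operations to form. In the
minimization of Lemma~\ref{reduce}, it suffices by
Lemma~\ref{window}(a) to consider sequences that strictly decrease to
$0$. A step from $m$ to $m-j$ has value $S(m+j)$. This exceeds the
value of the corresponding $j$ unit steps by
$$
\sum_{t=2}^{j}\bigl(w_{m+t}-S(m+2-t)\bigr).
$$
The term with $t=2$ and $m=2i$ is $\xi_i$, and every other term is at
least $1$. The steps from $2i$ to $2i-2$ can be chosen independently,
and $\sum_i\xi_i<1$. So for $0\le j\le k$, the optimal cost with the
feasible limit $N-j$ exceeds that with limit $N$ by the sum of the $j$
smallest $\xi_i$. Successive differences of the costs therefore sort
the $\xi_i$ and decide whether they are distinct. The tuples with
distinct entries form $k!$ connected components, so by Ben-Or's
theorem~\cite{BenOr} this decision requires depth
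$\Omega(\log k!)-O(k)=\Omega(k\log k)$.
\end{IEEEproof}

Taking $L=N$ covers all feasible values of $l_{\max}$, since larger
limits have the same optimum.

\section{Fringe-limited Prefix Coding}
\label{fringe}

The \emph{fringe} of a code is its greatest codeword length minus its
least. Baer~\cite{Baer07} finds an optimal code of fringe at most $d$
in $O(nd^2)$ time by trying each possible range of lengths. The same
reduction now gives near-linear time for every $d$.

\begin{corollary}
Let the weights be sorted, let $d\ge1$, and let the penalty $\varphi$
have log-convex increments. A code minimizing $\sum_ip_i\varphi(l_i)$
among those of fringe at most $d$ can be found in
$O(n+(n/D)\log^2n\log d)$ time and $O(n)$ space. For a linear or
exponential penalty, $O(n+(n/D)\min\{d,\log n\})$ time suffices.
\end{corollary}

\begin{IEEEproof}
A code whose least length $\lambda$ has $D^\lambda\ge n$ is no better
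than the code of fixed length $\lceil\log_Dn\rceil$. Every other
candidate has its lengths in $[\lambda,\lambda+d]$ for one of the
$O(\log n)$ integers $\lambda\ge0$ with $D^\lambda<n\le D^{\lambda+d}$.
Each such range gives a bounded-length problem with penalty
$\varphi(\lambda+\delta)$, whose increments are log-convex. The
problems share the prefix sums $S$, the cost of each is read from its
trajectory, and only the best trajectory is converted into lengths. The
first bound thus follows from the proof of Theorem~\ref{main}.

For constant ratios the lists do not depend on $\lambda$. Let
$N_\lambda=(n-D^\lambda)/(D-1)$, and reduce $d$ to $N_0$ if it is
larger. One application of Lemma~\ref{block}, to $d$ levels with the
window $(0,N_0]$, gives $G_0(N_\lambda)$ for every $\lambda$.
Lemma~\ref{reduce}, whose proof does not use $L\le N$, then gives all
the costs. Theorem~\ref{all} constructs the best code.
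\end{IEEEproof}

Our rounding of the ratios relies on their being nearly nondecreasing.
We leave open whether near-linear time is possible for the quadratic
penalty, whose ratios decrease throughout.

\end{document}
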